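# The Number of Integer Variables in Resource-Constrained Scheduling, Graph by Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The flow model of Teich and Thiele describes resource-constrained scheduling with one binary variable for each ordered pair of incomparable nodes of equal resource type. For $n$ nodes, this can be $n(n-1)$ variables. We determine how many are needed for each individual problem graph, up to a factor $1+\varepsilon$ and an additive term linear in $n$. As in their integrality theorem, the graph is acyclic and each node has one prescribed resource type.

(1) We define a *block number* $B$ of the typed graph and construct a polynomial-size model with at most $B+3n\log_2(1+B/n)+19n$ binary variables. All flow variables are continuous, and fixing the binary variables leaves an integral polytope. (2) If the latency bound is at least the total execution time, every mixed-integer convex model of all feasible schedules and allocations needs $B$ integer variables, whatever its size. (3) The construction takes the number of binary variables as a parameter. For $q$ resource types, a suitable value is computable in polynomial time, with $(1+\varepsilon)B+O(n\log(2q/\varepsilon))$ variables. For unbounded $q$, no polynomial-time construction attains $O(B+n)$ unless $\mathcal P=\mathcal{NP}$. (4) For one resource type and a latency bound as in (2), we attain the minimum within a constant factor, without an additive term.

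# Chapter 1. Introduction

Hardware synthesis, compilation and production planning all require operations to be scheduled on a limited supply of resources. The operations are the nodes of a problem graph, whose edges are the data dependencies. Each operation has an execution time and occupies one resource of a certain type.

Such problems are often solved as integer linear programs (ILPs). The number of integer variables is a basic measure of a formulation, since these are the variables on which a solver branches. In the following, we ask for the least number that a given graph permits.

## 1.1 ILP techniques and the number of integer variables

In time-indexed models such as [HLH91], the number of binary variables grows with the latency bound. Teich and Thiele [TT96] avoid this dependence by letting resources flow from node to node. Their Theorems 3.1 and 3.2 show that only $N_{ILP}$ flow variables must be binary, one for each ordered pair of incomparable nodes of equal type. Once these are fixed, the remaining polytope is integral. Later flow-based and event-based models [AMR03, KALM11] also use $O(n^2)$ binary variables.

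Logarithmic encodings [VN11] reduce such counts to $O(n\log n)$ in a routine way; see [CWZ18] for the traveling salesman problem. We do not claim this worst-case order as new. It can still be far from the minimum for a particular graph, and we know of no earlier model with a guarantee relative to that minimum. The lower bounds of [CWZ18] concern convex hulls and models of restricted size. Ours concern the feasible set itself and use the midpoint lemma of [LZV17].

The closest methods come from sorting under partial information. There, a single linear extension of a partial order is identified with a number of comparisons close to the logarithm of the number of extensions [Fre76, KK95, CFJJM13]. We borrow greedy chain decompositions from [CFJJM13] and the passage from intervals to ordered partitions from [CFJJM10]. Charging a node for its distance from its last predecessor follows [HHIRTT25, HRR24]. Scheduling adds two difficulties: executions may overlap, and the orders on different resource types constrain each other.

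## 1.2 Overview

We will 1) show that the overlaps of a schedule can be recovered, by a minimum cost flow, from one linear order per type and $3n$ further bits. Then we 2) encode these orders jointly, with a length close to the block number. This gives the new model. We 3) prove that the block number is a lower bound, also for general integer variables and convex constraints, provided that the latency bound is at least the total execution time. Finally, we 4) determine how much of this can be achieved in polynomial time.

Chapter 2 contains the definitions and the main theorem. Its upper bound is proved in Chapter 3 and its lower bound in Chapter 4. Chapter 5 deals with construction time, and Chapter 6 gives examples.

# Chapter 2. The Flow Model and Its Extensions

## 2.1 Notation and problem formulation

Logarithms have base 2.

**Definition 2.1 (Specification)** A *specification* consists of a directed acyclic graph $G(V,E)$ with $n$ nodes, a type $\beta(v)\in\{1,\dots,q\}$ and an integer execution time $d_v\ge1$ for each node, and an integer latency bound $\bar L$.

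Let $V_k$ be the set of nodes of type $k$, and let $n_k=|V_k|\ge1$. We write $u\prec v$ if there is a nontrivial directed path from $u$ to $v$. Let $\Pi$ be the set of ordered pairs of distinct nodes of equal type, and $\Pi^0$ the set of those pairs in $\Pi$ that are incomparable. Thus $N_{ILP}=|\Pi^0|$.

The *schedules* form the polytope
$$T=\{t\in\mathbf R^V:\ 0\le t_v\le\bar L-d_v\ \ (v\in V),\quad t_v\ge t_u+d_u\ \ ((u,v)\in E)\}.$$
Let $p_k(t)$ be the largest number of intervals $[t_v,t_v+d_v)$, $v\in V_k$, with a common point. The feasible pairs of a schedule and an allocation form the set
$$S=\{(t,a)\in T\times\mathbf R^q:\ p_k(t)\le a_k\le n_k\ \text{ for all }k\}.$$
Latency minimization and cost minimization are both optimization problems over $S$.

**Definition 2.2 (Model)** A *model with $N$ integer variables* is a convex set of points $(t,a,w,z)$, with $z\in\mathbf R^N$, whose points with integral $z$ project onto $S$. It is *linear* if it is a polyhedron. The least possible $N$ is denoted by $N^*$.

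**Definition 2.3 (Sequencing)** A *sequencing* consists of one linear order on each $V_k$, such that the union of these orders with $\prec$ is acyclic. The number of sequencings is $K$.

**Definition 2.4 (Block number)** A *block sequence* is an ordered partition of $V$ into blocks, each containing nodes of one type only, such that $u\prec v$ implies that the block of $u$ comes strictly before that of $v$. The *block number* is
$$B=\max\sum_{A}\log |A|!,$$
where the maximum is over block sequences and the sum is over their blocks.

The block number does not depend on $d$ or $\bar L$, and $0\le B\le n\log n$. Permuting nodes inside blocks gives distinct sequencings, so $B\le\log K$.

**Example 2.1** Let $V_1=\{v_1,v_2\}$, $V_2=\{v_3,v_4\}$ and $E=\{(v_1,v_3),(v_4,v_2)\}$. Then $N_{ILP}=4$ and $K=3$. The sequence $(\{v_4\},\{v_1,v_2\},\{v_3\})$ is a block sequence, but $V_1$ and $V_2$ cannot both be blocks. Hence $B=1$.

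## 2.2 ILP flow model

The flow-ILP of [TT96] has nonnegative variables $x_{uv}$ for $(u,v)\in\Pi$. Further nonnegative variables $x_{rv}$ and $x_{vr}$ carry flow from and to the resource node of type $\beta(v)$. The constraints are $t\in T$, integrality of $x$, and

$$x_{rv}+\sum_u x_{uv}=1,\qquad x_{vr}+\sum_u x_{vu}=1\qquad(v\in V),\tag{F}$$

$$\sum_{v\in V_k}x_{rv}\le a_k\le n_k\qquad(k=1,\dots,q),\tag{R}$$

$$t_v-t_u\ge d_u-(1-x_{uv})\bar L\qquad((u,v)\in\Pi).\tag{S}$$

The following definition lists the properties that we want to keep.

**Definition 2.5 (Flow extension)** A *flow extension* is a linear model that contains $x$ among its continuous variables, has only binary integer variables, and satisfies these conditions:

1. Its solutions with integral $x$ project onto the solutions of the flow-ILP.
2. Its LP-relaxation implies the LP-relaxation of the flow-ILP above.
3. Every assignment of its binary variables leaves an integral, possibly empty, polytope.

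## 2.3 Main theorem

Put
$$\varphi(\xi)=\xi+3n\log(1+\xi/n)+19n.$$

**Theorem 2.1 (Integrality constraints)** *Given a specification with block number $B$.*

1. *For every integer $N\ge\lfloor\varphi(B)\rfloor$, a flow extension with $N$ binary variables can be computed from the specification and $N$, in time polynomial in $N$ and the input length.*
2. *If $\bar L\ge\sum_v d_v$, then $N^*\ge B$.*

*Consequently, if $\bar L\ge\sum_v d_v$, there is a flow extension of polynomial size whose number $N$ of binary variables satisfies*
$$N^*\le N\le(1+\varepsilon)N^*+\bigl(26+3\log(1/\varepsilon)\bigr)n\qquad\text{for all }0<\varepsilon\le1.$$

For the consequence, note that $\log(1+b)\le\log(1/\delta)+\delta b\log e$ for $b\ge0$ and $0<\delta\le1$. Taking $\delta=\varepsilon/5$ gives
$$\varphi(B)\le(1+\varepsilon)B+\bigl(26+3\log(1/\varepsilon)\bigr)n.\tag{2.1}$$
Under the same latency assumption, $N/N^*\to1$ along every family with $N^*/n\to\infty$.

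# Chapter 3. Analysis of the Flow Model

## 3.1 Patterns and codes

**Definition 3.1 (Pattern, code)** The *pattern* of $t\in T$ is the vector $y(t)\in\{0,1\}^\Pi$ with $y_{uv}(t)=1$ exactly when $t_u+d_u\le t_v$. A *code of length $N$* is a Boolean circuit $\{0,1\}^N\to\{0,1\}^\Pi$ that has every pattern among its outputs.

**Lemma 3.1 (Flows)** *For $y\in\{0,1\}^\Pi$, the constraints* (F), (R), *$x\ge0$ and $x_{uv}\le y_{uv}$ define an integral polytope in $(x,a)$. If $y=y(t)$ with $t\in T$, its projection is $\{a:(t,a)\in S\}$.*

**Proof:** Write the first inequality of (R) as $a_k-\sum_v x_{rv}\ge0$, and negate the second family of equations in (F). Apart from bounds on variables, each column now has at most one entry $+1$, at most one entry $-1$, and no other nonzero entry. The matrix is therefore totally unimodular.

Let $y=y(t)$. An integral flow has no cycle within $V$, since execution times are positive. It splits $V_k$ into at most $a_k$ sequences of nonoverlapping nodes, so $p_k(t)\le a_k$. By convexity, this inequality holds on the whole polytope. Conversely, the intervals of $V_k$ can be split into $p_k(t)$ such sequences by coloring their interval graph. These sequences define a flow. □

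The next step uses the standard simulation of circuits by linear constraints; see, e.g., [Yan91].

**Lemma 3.2 (From codes to models)** *A code of length $N$ yields, in polynomial time, a flow extension with $N$ binary variables.*

**Proof:** Let the binary variables $z$ be the inputs, and introduce a continuous variable $g\in[0,1]$ for each gate. A negation is expressed by $g=1-g'$. A conjunction is expressed by $g\le g'$, $g\le g''$ and $g\ge g'+g''-1$. Call the output variables $y_{uv}$. Add $t\in T$, $x\ge 0$, (F), (R) and
$$x_{uv}\le y_{uv},\qquad t_v-t_u\ge d_u-(1-y_{uv})\bar L\qquad((u,v)\in\Pi).\tag{C}$$

These constraints imply (S), even in the relaxation. A binary $z$ forces every gate to its Boolean value. What remains is the product of the polytope of Lemma 3.1 and a polytope in $t$. The latter is given by bounds and difference constraints with integer data, so both factors are integral.

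For a binary $z$, (C) implies $y\le y(t)$. Hence $(t,a)\in S$ by Lemma 3.1. Conversely, given $t\in T$, choose $z$ with output $y(t)$. The second inequality of (C) then holds. The first holds for every solution $(t,a,x)$ of the flow-ILP, and, by Lemma 3.1, for some flow whenever $(t,a)\in S$. □

A polynomial-time algorithm can be unrolled into a circuit in polynomial time. It therefore suffices to describe each pattern by a short bit string and to decode this string in polynomial time. Short strings are padded. On invalid strings, the decoder is stopped at its time bound and may return anything.

## 3.2 Recovering a pattern from a sequencing

For $y\in\mathbf R^\Pi$, define the *score* of $v$ by $s_v(y)=\sum_u(y_{uv}-y_{vu})$. For all $t$ and $y$, we have
$$\sum_{(u,v)\in\Pi}y_{uv}(t_v-t_u-d_u)=\sum_v s_v(y)\,t_v-\sum_{(u,v)\in\Pi}d_u\,y_{uv}.\tag{3.1}$$

It is convenient to remove ties. Given $t\in T$, put $t'_v=(1+\eta)t_v+\eta_v$, with $\eta>0$ small and $|\eta_v|<\eta/2$. Choose the $\eta_v$ so that all $2n$ start and end times are distinct. If $t_v-t_u\ge d_u$, then $t'_v-t'_u>(1+\eta)d_u-\eta\ge d_u$. If $t_v-t_u<d_u$, the same holds for $t'$ when $\eta$ is small. Thus $t'$ has the pattern of $t$ and satisfies all data dependencies strictly. We will not need it to satisfy the other constraints of $T$.

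Patterns correspond to regions of a hyperplane arrangement [Sta96], and labeling such regions by degrees is a known technique [HP16]. The following version also provides a decoder.

**Lemma 3.3 (Scores determine patterns)** *For $t\in T$, the pattern $y(t)$ is the unique solution of the minimum cost flow problem*
$$\min\Bigl\{\sum_{(u,v)\in\Pi}d_u\,y_{uv}:\ 0\le y\le1,\ s(y)=s(y(t))\Bigr\}.$$

**Proof:** Apply (3.1) to $t'$. No coefficient $t'_v-t'_u-d_u$ vanishes, so $y(t)$ is the unique maximizer of the left side over the unit cube. When the scores are prescribed, the first sum on the right is constant. □

**Example 3.1** Take three unrelated nodes of one type, with $d=(3,1,1)$ and $t=(0,0,2)$. Only $y_{23}(t)$ is one, and the scores are $(0,-1,1)$. The flow $y_{21}=y_{13}=1$ has the same scores, but its cost is 4 instead of 1.

The next lemma shows that sorting every type by score can be done without creating a cycle across types.

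**Lemma 3.4 (Scores follow a sequencing)** *Let $t\in T$, and put $\sigma_v=s_v(y(t))+n_k$ for $v\in V_k$. Then $1\le\sigma_v\le2n_k-1$. There is a sequencing along whose orders $\sigma$ is nondecreasing.*

**Proof:** Work with $t'$, and let $\theta_1<\dots<\theta_{2n_k}$ be the start and end times of $V_k$. By the definition of the score,
$$\sigma_v=|\{u\in V_k:u\text{ ends before }v\text{ starts}\}|+|\{u\in V_k:u\text{ starts before }v\text{ ends}\}|.$$
Suppose that $v$ starts at $\theta_i$ and ends at $\theta_j$. The $i$ events up to $\theta_i$ are all counted in this sum. Every counted event precedes $\theta_j$. Hence $i\le\sigma_v\le j-1$.

It follows that $\tau_v=\theta_{\sigma_v}$ lies in the execution interval of $v$. Therefore $u\prec v$ implies $\tau_u<\tau_v$, whatever the types of $u$ and $v$. Sort all nodes by $\tau$, breaking ties arbitrarily. The result is a linear extension of $\prec$, and its restrictions to the sets $V_k$ form the required sequencing. □

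**Corollary 3.1** *Every pattern can be recovered in polynomial time from a sequencing and at most $3n$ further bits.*

**Proof:** Along the order of $V_k$, write the first value of $\sigma$ and then the successive differences in unary, each followed by a separator. This takes fewer than $3n_k$ bits. Now apply Lemma 3.3. □

## 3.3 Encoding a sequencing

Fix a sequencing, and let $\pi(v)$ be the position of $v$ in the order of its type. We remove the nodes one at a time. Let $c_k$ count the nodes of type $k$ removed so far. A node is *released* as soon as all its predecessors have been removed. Repeat the following steps:

1. For each newly released node $v$, in order of node index, record $g_v=\pi(v)-c_{\beta(v)}$.
2. Among the remaining released nodes with $\pi(v)=c_{\beta(v)}+1$, remove the one of least index.

Step 2 is always possible, since the remaining part of the acyclic union in Definition 2.3 has a source. The removed nodes of each type form an initial segment of its order, so $g_v\ge1$. A decoder can replay the procedure from the recorded numbers, because it learns $\pi(v)$ when $v$ is released. No bits are needed to say which type moves next.

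Large recorded numbers force a large block number. We prove this in a form that will be used again in Chapter 5.

**Lemma 3.5 (From windows to blocks)** *For each type $k$, let $M_k$ be a set of integers, with $\sum_k|M_k|\le\mu n$. For each node $v$, let $W_v$ be an interval containing at least $g_v\ge1$ elements of $M_{\beta(v)}$. Suppose that $W_u$ lies strictly to the left of $W_v$ whenever $u\prec v$. Then $\Gamma=\sum_v\log g_v$ satisfies*
$$\Gamma\le B+n\log\mu+n\log(1+\Gamma/n)+4n.$$

**Proof:** Number the elements of each $M_k$ by $1,2,\dots$ from the left, and put $i_v=\lfloor\log g_v\rfloor$. The window $W_v$ contains $2^{i_v}$ consecutive elements of $M_{\beta(v)}$. One of them, say $m_v$, has a number divisible by $2^{i_v}$.

Group the nodes by the triple $(\beta(v),i_v,m_v)$, and order the groups by $m_v$, breaking ties arbitrarily. Since $u\prec v$ implies $m_u<m_v$, this is a block sequence. At most $\mu n/2^i$ of its blocks have $i_v=i$.

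Choose a node uniformly at random. Let $\mathcal A$ be its block and $I$ its value $i_v$. The mean $\bar\imath$ of $I$ lies between $\Gamma/n-1$ and $\Gamma/n$. Among distributions on the nonnegative integers with given mean, the geometric distribution has the largest entropy. Hence $H(I)\le\log(1+\bar\imath)+\log e$. Also,
$$H(\mathcal A)\le H(I)+\log(\mu n)-\bar\imath.$$
Using $|A|!\ge(|A|/e)^{|A|}$, we obtain
$$\begin{aligned}B&\ge\sum_A|A|\log|A|-n\log e=n\log n-nH(\mathcal A)-n\log e\\&\ge\Gamma-n\log\mu-n\log(1+\Gamma/n)-(1+2\log e)n.\end{aligned}$$
Finally, $1+2\log e<4$. □

**Proof of Theorem 2.1, part 1:** Given a pattern, take the sequencing of Lemma 3.4 and run the removal procedure. Let $M_k$ be the set of steps at which a node of type $k$ is removed. Let $W_v$ run from the first removal after the release of $v$ to the removal of $v$ itself. This window contains exactly $g_v$ elements of $M_{\beta(v)}$, so Lemma 3.5 applies with $\mu=1$.

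With $\gamma=\Gamma/n$ and $b=B/n$, it gives
$$\gamma\le b+\log(1+\gamma)+4.$$
Since $\log(1+\gamma)\le1+\gamma/2$, we have $\gamma\le2b+10$. Hence $\log(1+\gamma)\le\log(1+b)+\log11$.

Write each $g_v$ in the prefix-free delta code of [Eli75], which uses at most $\log g_v+2\log(1+\log g_v)+1$ bits. Append the $3n$ bits of Corollary 3.1. By concavity, the total length is at most
$$\begin{aligned}n\bigl(\gamma+2\log(1+\gamma)+4\bigr)&\le n\bigl(b+3\log(1+\gamma)+8\bigr)\\&\le n\bigl(b+3\log(1+b)+19\bigr)=\varphi(B).\end{aligned}$$
Decoding takes polynomial time and does not use $B$. Lemma 3.2 completes the proof. □

## 3.4 A model without gates

Identity (3.1) also yields a small explicit model, with a weaker bound on the number of binary variables. Let $\Delta_v$ be the number of nodes of type $\beta(v)$ that are incomparable with $v$. Then $N_{ILP}=\sum_v\Delta_v$.

**Theorem 3.1 (Explicit model)** *Every specification has a linear model with $\sum_v\lceil\log(2\Delta_v+1)\rceil$ binary variables and $O(n+|E|+|\Pi|)$ variables and constraints.*

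**Proof:** Keep $t\in T$, $x\ge0$, (F) and (R), and set $x_{uv}=0$ if $v\prec u$. All sums over pairs below range over $\Pi^0$. Introduce binary variables $z_{vi}$ for $0\le i<\lceil\log(2\Delta_v+1)\rceil$, and continuous variables $y,\rho,w$. Require
$$x_{uv}\le y_{uv}\le1,\qquad\rho_{uv}\ge0,\qquad\rho_{uv}\ge t_v-t_u-d_u\qquad((u,v)\in\Pi^0),$$
$$\Delta_v+\sum_u(y_{uv}-y_{vu})=\sum_i2^iz_{vi},\qquad w_{vi}\le t_v,\qquad w_{vi}\le\bar Lz_{vi},$$
$$\sum_{(u,v)}(\rho_{uv}+d_uy_{uv})\le\sum_v\Bigl(\sum_i2^iw_{vi}-\Delta_vt_v\Bigr).$$

For binary $z$, we have $w_{vi}\le z_{vi}t_v$. By (3.1), restricted to $\Pi^0$, the last constraint implies
$$\sum\rho_{uv}\le\sum y_{uv}(t_v-t_u-d_u).$$
The opposite inequality holds term by term, so every term is an equality. Thus $y_{uv}=0$ whenever $t_v<t_u+d_u$. Hence $x\le y(t)$, and $(t,a)\in S$ by Lemma 3.1.

Conversely, let $(t,a)\in S$. Take $y=y(t)$, the flow of Lemma 3.1, the corresponding digits $z$, $w_{vi}=z_{vi}t_v$ and $\rho_{uv}=\max\{0,t_v-t_u-d_u\}$. All constraints hold. □

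# Chapter 4. Lower Bounds

Throughout this chapter, $\bar L\ge\sum_vd_v$. Some assumption of this kind is necessary, since a small latency bound can make $S$ empty.

We use the midpoint lemma [LZV17]: *if a set contains $R$ points whose pairwise midpoints lie outside it, every model of the set has at least $\log R$ integer variables.* Indeed, two solutions whose integer parts agree modulo 2 have a midpoint that is again a solution.

For $A\subseteq V$, put
$$\Phi_A(t)=\sum_{v\in A}\int_{t_v}^{t_v+d_v}\tau^2\,d\tau.$$
This is a strictly convex function of $(t_v)_{v\in A}$. Its value depends only on the *load* of $A$, that is, on the number of nodes of $A$ running at each time.

**Proof of Theorem 2.1, part 2:** Take a block sequence attaining $B$. Execute its blocks one after another without idle time, using an arbitrary order inside each block. With $a=(1,\dots,1)$, this gives $2^B$ points of $S$.

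Two of these schedules differ on some block $A$. In both, $A$ fills the same time window exactly. In their midpoint, the nodes of $A$ remain inside this window. If they did not overlap, they would again fill it exactly. Then $\Phi_A$ would have the same value at all three points, contradicting strict convexity. So the midpoint is not in $S$. □

**Lemma 4.1 (Sequencings)** *Every model whose integer variables are binary has at least $\log K$ of them. If $q=1$, then $N^*\ge\log K$.*

**Proof:** Each sequencing is realized by executing all nodes serially from time 0 without idle time, with $a=(1,\dots,1)$. Two different sequencings order some pair $(u,v)\in\Pi$ oppositely. The segment between their schedules contains a point with $t_u=t_v$, which is not in $S$. Hence they need different binary vectors.

If $q=1$, all these schedules fill the same window, and the preceding midpoint argument applies with $A=V$. □

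Most of the bound survives when the allocation is fixed, provided that the allocation is small.

**Theorem 4.1 (Fixed allocation)** *Let $\bar L\ge\sum_vd_v$, and fix integers $1\le\alpha_k\le n_k$. Every mixed-integer convex model of $\{t:(t,\alpha)\in S\}$ has at least*
$$B-\sum_v\log(2\alpha_{\beta(v)})$$
*integer variables.*

**Proof:** Again, execute the blocks of an optimal block sequence in disjoint time windows. Consider a block $A$ whose type has $m$ resources. Assign its nodes successively, each to a resource that becomes free first. This takes time at most $\sum_{v\in A}d_v$. Let $\omega$ be the earliest time at which a resource has finished all its assigned work. All $m$ resources are busy from the start of the block until $\omega$, and the last node on each resource starts no later than $\omega$.

Keep these last nodes fixed. Permute the remaining nodes, which form a set $A'$, on their respective resources. If the nonempty resources carry $l_1,l_2,\dots$ nodes, the number of arrangements is
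$$\prod_j(l_j-1)!\ \ge\ 2^{-|A|}\prod_jl_j!\ \ge\ \frac{|A|!}{(2m)^{|A|}}.$$

In every arrangement, $A'$ uses exactly the capacity that the last nodes leave free before $\omega$. In the midpoint of two arrangements, $A'$ still runs before $\omega$ and has the same total execution time. If the midpoint is feasible, $A'$ must therefore have the same load. This contradicts the strict convexity of $\Phi_{A'}$. Multiply the counts over all blocks and apply the midpoint lemma. □

# Chapter 5. Construction Strategies

Theorem 2.1 requires an upper estimate of $B$. We first compute one, and then show that the dependence on $q$ in the result cannot be removed unless $\mathcal P=\mathcal{NP}$.

## 5.1 Estimating the block number

**Theorem 5.1 (Polynomial-time construction)** *For every specification, one can compute in polynomial time a flow extension whose number of binary variables is at most $(1+\varepsilon)B+O(n\log(2q/\varepsilon))$ for all $0<\varepsilon\le1$.*

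**Proof:** Remove a longest chain $C_1$ of $\prec$, then a longest chain $C_2$ of the remainder, and so on. Put $g_v=j$ for $v\in C_j$, and $J=\sum_v\log g_v$. The nodes of a block $A$ are incomparable and thus lie in distinct chains. Hence $|A|!\le\prod_{v\in A}g_v$, and $B\le J$. We apply Theorem 2.1 with an integer $N$ between $\varphi(J)$ and $\varphi(J)+2$.

By the greedy choice, every chain $X$ satisfies
$$\sum_{v\in X}g_v=\sum_j|\{v\in X:g_v\ge j\}|\le\sum_j|C_j|=n.$$
Let $f_v$ be the largest total $g$-weight of a chain ending at $v$. The windows $W_v=[f_v-g_v+1,f_v]$ lie in $[1,n]$ and are ordered as Lemma 3.5 requires. With $M_k=\{1,\dots,n\}$ for all $k$, that lemma gives
$$J\le B+n\log q+n\log(1+J/n)+4n.$$
As before, $J/n\le2(B/n+\log q)+10$. Therefore
$$\varphi(J)\le B+4n\log(1+B/n)+O(n\log(2q)).$$
The estimate used for (2.1), now with $\delta=\varepsilon/6$, proves the claim. □

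## 5.2 Graphs with few sequencings

The additive term matters when the graph leaves little freedom. Let $h_k$ be the logarithm of the number of linear extensions of $\prec$ restricted to $V_k$.

We use the following result of Kahn and Kim [KK95]; see also [CFJJM13]. *There is an absolute constant $c_0$ such that, for a partial order with $2^h$ linear extensions, a deterministic polynomial-time algorithm identifies an unknown extension with at most $c_0h$ comparisons. A number between $h$ and $c_0h$ can also be computed in polynomial time.*

**Theorem 5.2 (No additive term)** *There is an absolute constant $c$ such that a flow extension with at most $\min\{N_{ILP},\,c\sum_kh_k\}$ binary variables can be computed in polynomial time. If $\bar L\ge\sum_vd_v$, this is at most $cq$ times the minimum for binary models, and at most $cN^*$ when $q=1$.*

**Proof:** Patterns are constant on comparable pairs, which gives a code of length $N_{ILP}$.

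For the other code, treat each type separately and work with $t'$. The order of the start times and the order of the end times are linear extensions. Encode both by the answers given to the sorting algorithm.

Let $C$ be a longest chain in $V_k$, and let $m=n_k-|C|$. Partition $V_k$ into $|C|$ levels by height. Permuting inside the levels gives at least $2^m$ linear extensions, so $m\le h_k$. Use $2m$ bits to record how the starts and ends of the nodes outside $C$ interleave. This determines the pattern on these nodes. On $C$, the pattern is known.

For each $v\notin C$, use two more bits. The first says whether the last node of $C$ that starts before $v$ also ends before $v$ starts. Together with the order of the start times, it determines $y_{uv}$ for all $u\in C$. The second says whether the first node of $C$ that ends after $v$ also starts after $v$ ends. Together with the order of the end times, it determines $y_{vu}$ for all $u\in C$.

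The length is at most $(2c_0+4)h_k$, and an upper estimate of $h_k$ within a constant factor is computable. Apply Lemma 3.2 to the shorter of the two codes.

Every linear extension on $V_k$ is part of a sequencing, so $h_k\le\log K$. Lemma 4.1 gives the remaining claims. □

## 5.3 Many resource types

We use the following consequence of the PCP theorem [FGLSS96, ALMSS98]. Let $\iota$ be the fraction of the vertices of a graph that lie in a largest independent set. *For every $\lambda>1$ there is a constant $\kappa>0$ such that distinguishing $\iota\ge\kappa$ from $\iota\le\kappa/\lambda$ is $\mathcal{NP}$-hard.* The proof below amplifies this gap by the usual lexicographic product.

**Theorem 5.3 (Limit of polynomial-time constructions)** *Let $c\ge1$ be a constant. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm produces, for every specification, a linear model with at most $c(N^*+n)$ integer variables. This holds even for unit execution times and $\bar L=n$, with the number of types unrestricted.*

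**Proof:** Given a graph with vertex set $Z$, order $Z\times\{0,1\}$ by $(\xi,0)\prec(\zeta,1)$ whenever $\xi$ and $\zeta$ are adjacent. For a constant $m$, let $V=(Z\times\{0,1\})^m$. Put $u\prec v$ if $u_i\prec v_i$ at the first coordinate where they differ. This is a partial order, and we take all its relations as edges. The type of a node is its projection to $Z^m$. We claim that
$$m\iota-\log e\le B/n\le m\iota.\tag{5.1}$$

For the lower bound, let $X$ be a largest independent set. For $m=1$, take first the singletons $(\xi,0)$ with $\xi\notin X$. Then take the blocks $\{(\xi,0),(\xi,1)\}$ with $\xi\in X$, and finally the remaining singletons. This is a block sequence. The $m$-fold products of its blocks, in lexicographic order, form a block sequence of $V$ with $\sum_A|A|\log|A|=nm\iota$. Now use $|A|!\ge(|A|/e)^{|A|}$.

For the upper bound, take any block sequence. Let $U$ be a uniformly random node and $\mathcal A$ its block. Then
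$$\frac1n\sum_A|A|\log|A|=H(U\mid\mathcal A)=\sum_{i=1}^mH(U_i\mid\mathcal A,U_1,\dots,U_{i-1}).$$
Fix a prefix of length $i-1$. Call $\xi\in Z$ *mixed* if some block contains two nodes with this prefix whose $i$-th coordinates are $(\xi,0)$ and $(\xi,1)$. Two adjacent vertices cannot both be mixed, because each of their blocks would have to precede the other. So at most $\iota|Z|$ vertices are mixed.

The block determines the $Z$-component of $U_i$. The remaining bit has conditional entropy at most one if this component is mixed, and zero otherwise. The component is uniform and independent of the prefix. Each summand is therefore at most $\iota$, which proves (5.1).

By Theorem 2.1 and (2.1), the supposed algorithm uses $N$ integer variables with $B\le N\le c(2B+27n)$. Take $\lambda=4c$ and $m>(54c+4)/\kappa$. If $\iota\ge\kappa$, then $N/n\ge m\kappa-2$. If $\iota\le\kappa/\lambda$, then $N/n\le m\kappa/2+27c<m\kappa-2$. Counting the integer variables would distinguish the two cases in polynomial time. □

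Since $B\le N^*$ on these instances, the theorem also excludes a polynomial-time construction with $O(B+n)$ integer variables.

# Chapter 6. Examples

We take arbitrary execution times and $\bar L\ge\sum_vd_v$. The first three graphs have one resource type. In the two shops, $m$ jobs each visit $m$ machines once, each machine is a type, and $n=m^2$. Every entry in the last column is attained by a linear model of polynomial size.

| Problem graph | $N_{ILP}$ in [TT96] | Least number $N^*$ |
|---|---|---|
| no edges | $n(n-1)$ | $n\log n+O(n)$ |
| two chains of equal length | $n^2/2$ | $\Theta(n)$ |
| a chain and an isolated node | $2(n-1)$ | $\Theta(\log n)$ |
| flow shop | $n(\sqrt n-1)$ | $\frac12n\log n+O(n)$ |
| job shop with random routes | $n(\sqrt n-1)$ | at most $29n$, with probability at least $1-2^{-n}$ |

In the first and fourth rows, each $V_k$ can be taken as a block, and Theorem 3.1 matches the resulting lower bound. In the second and third rows, $K=\binom n{n/2}$ and $K=n$, respectively. Lemma 4.1 and Theorem 5.2 apply.

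In the last row, the routes are independent uniform permutations of the machines. A choice of routes together with a sequencing is an acyclic orientation of the Cartesian product of two complete graphs on $m$ vertices [BHW96]. An acyclic orientation is determined by its in-degrees, as one sees by deleting sources repeatedly. There are thus at most $(2m-1)^n$ such orientations. The expectation of $K$ is at most
$$\frac{(2m-1)^n}{(m!)^m}\le(2e)^n.$$
By Markov's inequality, $B\le\log K\le n\log(4e)$ with probability at least $1-2^{-n}$. In that case, $\varphi(B)\le29n$.

The two shops have the same $N_{ILP}$ and the same $h_k=\log m!$. Encoding the order on each machine separately takes $\Theta(n\log n)$ bits in both. The joint code of Section 3.3 saves the logarithmic factor for the random job shop.

# Chapter 7. Summary and Conclusions

For acyclic specifications with prescribed resource types, the $N_{ILP}$ binary variables of the flow model can be replaced by $\lfloor\varphi(B)\rfloor$ binary variables. Polynomial size and the integrality of the remaining polytope are preserved. When the latency bound is at least the total execution time, no model of all feasible schedules and allocations has fewer than $B$ integer variables. In that case, exponential size, general integers and convex constraints together can save at most a factor $1+\varepsilon$ and $O(n\log(2/\varepsilon))$ further variables.

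The lower bounds do not cover tight latency bounds, or formulations that preserve only one optimal value. Module selection and iterative schedules have not been treated. The circuits of Chapter 3 are large, and we make no claim about solver running times; the explicit model of Theorem 3.1 is the natural candidate for experiments. It remains open whether $O(N^*)$ binary variables, without an additive term, always suffice in polynomial size when there are many resource types.
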